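\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\id}{\mathrm{id}}

\title{Closed-Form Homeomorphic Auto-Encoding\\with Few Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homeomorphic encoder onto a non-trivial manifold ends in a designed map from a Euclidean space to that manifold. Closed formulas for this map, such as the Gram--Schmidt process, have been found one manifold at a time. We give a universal closed-form construction and measure its cost in square roots, of which a normalisation needs one. If a compact connected algebraic manifold of dimension $d$ has a single rational chart, then $\lceil\log_2(d+1)\rceil$ square roots suffice for an analytic retraction onto it. This bound is optimal in every dimension. An arbitrary closed connected manifold has, after a small deformation, a $C^r$ closed-form encoder with at most $9d^2$ square roots. For $SO(3)$ the two roots of Gram--Schmidt are necessary, while for $SO(n)$ the least number is of order $\log n$ rather than $n-1$.
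\end{abstract}

\section{Introduction}

When data lies on a manifold $\M$ of known topology, such as the poses of an object, one wants an encoder that maps the data manifold homeomorphically onto $\M$. Such an encoder has the form $\phi\circ\xi$, where $\xi$ is a neural network with values in $\R^N$ and $\phi$ is a fixed map onto $\M$, which we call the \emph{head}. \citet{dehaan} showed that the head cannot be globally continuous, and that the metric projection is always a valid choice. They regarded this choice as impractical, as it need not be differentiable or easy to compute, and left practical heads to be designed for each manifold separately.

The resulting designs are well studied for rotations \citep{zhou,bregier}. Those in closed form combine arithmetic with normalisations $x\mapsto x/\|x\|$, and the others solve an eigenvalue problem. This leaves two questions. Can the topology of $\M$ rule out a closed formula? And how many normalisations does it force?

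We show that topology never rules out a closed formula, and that it forces few normalisations. Put
\[
\ell(d)=\lceil\log_2(d+1)\rceil .
\]
Every $d$-dimensional algebraic manifold with a rational chart has an analytic head with $\ell(d)$ square roots (Theorem~\ref{thm:rational}). This covers spheres, rotation and unitary groups, Stiefel, Grassmann and flag manifolds, and their products. Real projective space needs exactly $\ell(d)$ roots, even if the head is only required to be continuous (Corollary~\ref{cor:lower}). Every closed manifold has a nearby copy with a $C^r$ head using $O(d^2)$ roots, however complicated its topology (Theorem~\ref{thm:any}). These results count square roots only. They do not bound the number of arithmetic operations.

The closest earlier results are in real algebraic geometry. \citet{banecki} proved that a nonsingular variety with a rational chart has a rational retraction near \emph{each point}. From that work we take the use of a generic projection along the divisor where the chart fails, and the division argument in Lemma~\ref{lem:divide}. Global rational approximation is obstructed: for homogeneous targets it requires the map to be homotopic to a regular one \citep{bk}. \citet{bilskikucharz} and \citet{bilskizajac} avoid the obstruction with piecewise rational $C^r$ maps, into uniformly rational varieties and projective spaces respectively. Those maps need not be analytic, and the tests that select a piece are not counted. We use their device of gluing pieces that agree to high order in Section~\ref{sec:any}. Separating sets by square roots goes back to \citet{mostowski}.

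Our main new step is a doubling argument. One square root separates a sheet of codimension $m$ from its algebraic conjugates, once the locus where they meet has been dealt with. That locus has codimension $2m$, so the recursion ends after $\ell(d)$ steps.

\section{The encoder needs square roots}

Throughout, $\M\subset\R^n$ is a compact connected submanifold without boundary, of dimension $d\ge1$.

A \emph{formula with $k$ roots} is a finite sequence of functions of $y\in\R^N$, some of which are declared outputs. Each is a coordinate, a real constant, a sum, product or quotient of earlier ones, or, at most $k$ times, the square root of an earlier one. Its \emph{domain} is the open set where all denominators are non-zero and all radicands are positive. Normalising a vector costs one root, and so does a sign, an absolute value or a ReLU.

A \emph{head} is a continuous map $\phi:U\to\M$, on a dense open set $U\subset\R^N$, for which there is a continuous \emph{section} $j:\M\to U$ with $\phi\circ j=\id$. If $i$ embeds $\M$ in the data space and $\xi$ extends $j\circ i^{-1}$, then $\phi\circ\xi$ is a homeomorphic encoder. The head is \emph{of class $C^r$} if $j$ is $C^r$ and $\phi$ is $C^r$ near $j(\M)$. For $r\geq 1$ its Jacobian then has full rank $d$ near $j(\M)$. The head \emph{has $k$ roots} if it agrees on a dense open set with a formula with $k$ roots. We write $\kappa(\M)$ for the least such $k$, over all $N$.

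The following obstruction is known in essence for $k=0$ \citep[cf.][]{kucharz}. For general $k$ it is an analogue of the degree bound for branched coverings of \citet{berstein}. Cohomology has coefficients in $\mathbb Z/2$, and $w_i$ denotes the Stiefel--Whitney classes.

\begin{thm}\label{thm:lower}
Let $\phi$ be a head for $\M$ with $k$ roots. Then $k\ge1$. Moreover $w_1(L)^{2^k}=0$ in each of these cases:
\begin{enumerate}
\item[(a)] $L$ is the line bundle of images of a polynomial matrix $\Pi(x)$ that has rank one on $\M$;
\item[(b)] $L=\Lambda^dT\M$ and the head is of class $C^1$.
\end{enumerate}
\end{thm}

\begin{proof}
By \citet{hironaka}, a rational map from $\R^N$ to a projective variety becomes regular after a sequence of blow-ups with nonsingular centres. On real points this sequence is a proper map $b:Y\to\R^N$ from an $N$-manifold. It is a diffeomorphism over a dense open set whose preimage is dense. Poincar\'e duality with Borel--Moore homology gives a degree-preserving Gysin map $b_!$. It commutes with restriction to open subsets of $\R^N$, and
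\begin{equation}\label{eq:gysin}
b_!(\beta\cdot b^*\alpha)=b_!(\beta)\cdot\alpha,\qquad b_!1=1,\qquad b_!H^i(Y)\subset H^i(\R^N)=0\quad(i>0).
\end{equation}

If $k=0$, resolve $\phi$ itself. By density we get $\tilde\phi:Y\to\M$ extending $\phi\circ b$. The non-zero class $\mu\in H^d(\M)$ satisfies $\phi^*\mu=(b_!\tilde\phi^*\mu)|_U=0$, which contradicts $\phi\circ j=\id$.

Now let $s_1,\dots,s_k$ be the roots in the formula, and identify functions that agree on a dense open set. Let $\mathbb F$ be the $\R(y)$-span of the $2^k$ products $s_I=\prod_{i\in I}s_i$. By induction along the formula, $\mathbb F$ is an algebra containing all its terms, since a non-zero-divisor in a finite-dimensional algebra is invertible. It is also closed under partial derivatives.

Put $H=\Pi\circ\phi$ in case (a) and $H=\Lambda^d(d\phi)$ in case (b). On a neighbourhood $U'$ of $j(\M)$ this is a continuous matrix of rank one, with image $\phi^*L$ and entries in $\mathbb F$. Choose a constant vector $c$ with $H(y)c\ne0$ for all $y$ in a countable dense subset of $U'$, and write
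\[
Hc=\sum_I s_Iv_I
\]
with rational vectors $v_I$. Their span over $\R(y)$ has dimension $D\le2^k$ and defines a rational map to a Grassmannian. Resolving it gives a subbundle $V$ of rank $D$ of a trivial bundle on $Y$. The inclusion $b^*\phi^*L\subset V$ holds on a dense subset of $b^{-1}(U')$, hence on all of it. There $V\otimes b^*\phi^*L$ has a nowhere zero section. With $\alpha=\phi^*w_1(L)$ we get
\[
\sum_{i=0}^D w_i(V)\,b^*\alpha^{D-i}=0 .
\]
Applying $b_!$ and \eqref{eq:gysin} gives $\alpha^D=0$ on $U'$. Pull back by $j$.
\end{proof}

\begin{cor}\label{cor:lower}
For $\RP^d$, realised as the orthogonal projectors of rank one, $\kappa(\RP^d)\ge\ell(d)$. In each dimension $d$ there is also a manifold for which every $C^1$ head, onto any embedded copy, needs $\ell(d)$ roots.
\end{cor}

\begin{proof}
The tautological bundle has $w_1^d\ne0$, so (a) gives $2^k>d$. For the second claim apply (b) to $\RP^d$ if $d$ is even. If $d\geq3$ is odd, apply it to $\RP^{d-1}\times S^1$ to get $2^k\geq d$, hence $2^k>d$. For $d=1$ use $k\ge1$.
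\end{proof}

\section{Existence of the encoder}

A \emph{Nash} map or manifold is one that is analytic and semialgebraic. The metric projection $\nu$ onto a compact Nash submanifold is Nash near it. Our reference for such facts is \citet{bcr}.

Fix $r\ge1$ and a compact connected semialgebraic set $K\subset\R^N$. Let $\N$ be the integral domain of germs of Nash functions near $K$, and let $\OO_p$ be the ring of analytic germs at $p\in K$. The words \emph{small} and \emph{close} refer to $\|f\|$, the maximum on $K$ of the absolute values of all partial derivatives of order at most $r$.

\subsection{Towers of square roots}

For a subring $A\subset\N$, let $\langle A\rangle$ be obtained by inverting the elements without zeros on $K$. The \emph{tower of height $0$} is $\langle\R[y]\rangle$. If $A$ is a tower of height $k$ and $a\in A$, then $\langle A[\sqrt{1+a^2}]\rangle$ is a \emph{tower of height $k+1$}. Each step thus normalises one planar vector $(1,a)$.

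\begin{lem}\label{lem:tower}
Let $A$ be a tower of height $k$.
\begin{enumerate}
\item[(i)] $A$ is Noetherian and each $\OO_p$ is flat over $A$. An element of an $A$-module lies in a given submodule if it does so after tensoring with $\OO_p$ for every $p\in K$.
\item[(ii)] Any finitely many elements of $A$ are computed by a formula with $k$ roots, whose domain contains $K$ and the complement of an algebraic hypersurface. Polynomial identities between these elements hold on the whole domain.
\end{enumerate}
\end{lem}

\begin{proof}
(i) $A$ is a localisation of a finitely generated $\R$-algebra. An ideal without common zeros on $K$ contains a positive sum of squares, which is a unit. So the maximal ideals of $A$ are the points of $K$. As flat local homomorphisms are faithfully flat, the last claim follows from flatness.

Flatness is standard in height $0$. Assume it for $A$ and put $s=\sqrt{1+a^2}$. If $s=a_1/a_2$ with $a_i\in A$, then $a_1\in a_2\OO_p$ for all $p$, so $s\in A$ and the step can be omitted. Otherwise $A[s]=A[t]/(t^2-1-a^2)$. Then $\OO_p$ is a direct factor of the flat $A[s]$-algebra $A[s]\otimes_A\OO_p=\OO_p\times\OO_p$.

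(ii) The construction of $A$ provides a formula whose domain contains $K$. With trivial steps omitted, the products $s_I$ form a basis of the fraction field of $A$ over $\R(y)$. Choose a polynomial $\Delta\neq0$ such that $\bigoplus_I\R[y,1/\Delta]s_I$ contains all terms of the formula and the inverses of its denominators. Evaluation at a point with $\Delta\ne0$ extends, one root at a time, to a homomorphism from this ring to $\R$ that makes each $s_i$ positive. So the formula is defined at that point and the identities hold there. They hold on the rest of the domain by continuity.
\end{proof}

For an ideal $J\subset A$, write $f\equiv f'$ mod $J$ if $f-f'\in J\OO_p$ for all $p\in K$. Call $f\in\N$ \emph{computable modulo $J$} if it is congruent to an element of $A$. For maps this is meant coordinatewise.

\begin{lem}\label{lem:approx}
Let $f$ be computable modulo $J=(j_1,\dots,j_m)$. For every $\varepsilon>0$ there is $\gamma\in A$ with $\gamma\equiv f$ mod $J$ and $\gamma-f=\sum\eta_ij_i$, where the $\eta_i$ are smooth and $\|\eta_i\|<\varepsilon$. If $K$ is a nonsingular algebraic set and $f|_K$ is polynomial, we can also have $\gamma=f$ on $K$.
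\end{lem}

\begin{proof}
Let $f\equiv\gamma_0\in A$. A partition of unity gives $f-\gamma_0=\sum c_ij_i$ near $K$ with smooth $c_i$. Approximate the $c_i$ by polynomials $\tilde c_i$ and put $\gamma=\gamma_0+\sum\tilde c_ij_i$.

For the last claim, let $I\subset A$ be generated by the polynomials vanishing on $K$. By nonsingularity, $f\equiv\gamma_1$ mod $I$ for a polynomial $\gamma_1$. Lemma~\ref{lem:tower} gives $\gamma_0-\gamma_1=x+x'$ with $x\in J$ and $x'\in I$. By flatness, $f\equiv\gamma_0-x$ mod $J\cap I$. Apply the first part to $J\cap I$.
\end{proof}

\subsection{One root separates a sheet}

A finite algebra over $A$ describes a multivalued map, and an idempotent selects some of its sheets. The next lemma says when one root suffices to compute this selection.

\begin{lem}\label{lem:root}
Let $A$ be a tower, $B$ a finite commutative $A$-algebra, and $B_p=B\otimes_A\OO_p$. Let $e\in B\otimes_A\N$ have idempotent image $e_p$ in each $B_p$. Assume there is $b\in B$ with $b-e_p\in\OO_p\cdot1$ for all $p$. Then for some $a\in A$ and $A'=\langle A[\sqrt{1+a^2}]\rangle$, an element of $B\otimes_AA'$ has image $e_p$ for all $p$.
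\end{lem}

\begin{proof}
Let $I=\ker(A\to B)$ and $C=\{c\in A:cb\in A\cdot1\}\supset I$. The zero set $Z\subset K$ of $I$ consists of the points with $B_p\ne0$.

Write $b=e_p+\lambda_p$ with $\lambda_p\in\OO_p$. Then $b^2-(1+2\lambda_p)b\in\OO_p\cdot1$. By Lemma~\ref{lem:tower} there is $\alpha\in A$ with $b^2-\alpha b\in A\cdot1$. By flatness, $\delta_p:=1+2\lambda_p-\alpha$ lies in $C\OO_p$. So $u=2b-\alpha$ satisfies
\begin{equation}\label{eq:u}
u^2\in A\cdot1,\qquad Cu\subset A\cdot1,\qquad u=(2e_p-1)+\delta_p,\qquad \delta_p\in C\OO_p .
\end{equation}
The germ $\delta_p$ is determined by the third relation modulo $I\OO_p$, and that relation persists at nearby points. Hence $\delta(p):=\delta_p(p)$ is a continuous function on $Z$, vanishing at the zeros of $C$. By the Tietze and Stone--Weierstrass theorems, some $c\in C$ has $|\delta-c|<1$ on $Z$. Replacing $u$ by $u-c$ and $\delta_p$ by $\delta_p-c$ preserves \eqref{eq:u}. So we may assume $|\delta|<1$ on $Z$.

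Write $u^2=g\cdot1$ with $g\in A$. For $p\in Z$ we have $g(p)=(1\pm\delta(p))^2>0$ for at least one sign. Adding a large multiple of the sum of squares of generators of $I$, we make $g>0$ on $K$. Then $g$ and $u$ are units.

Since $(g-1)e_p=(2\delta_p+\delta_p^2)e_p\in\OO_p\cdot1$ for all $p$, we have $g-1\in C$. Hence there is $a\in A$ with
\[
a\cdot1=\frac{(g-1)u}{2g}=\frac{u-u^{-1}}2 .
\]
Put $s=\sqrt{1+a^2}$ and $v=(u+u^{-1})/2=(g+1)u/(2g)$, so that $(v-s)(v+s)=0$. For $p\in Z$, the element $v$ acts on $e_pB_p$ as a scalar that is positive at $p$. There $v+s$ is a unit, so $v=s$. Likewise $v=-s$ on $(1-e_p)B_p$. The required element is $(1+v/s)/2$.
\end{proof}

\subsection{Exactness along a hypersurface}

After a small change of variables, every Nash map can be computed exactly along a hypersurface with $\ell(d)$ roots. This is the core of both existence theorems.

\begin{thm}\label{thm:core}
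Let $F\in\N^n$ and $0\ne w\in\N$, with $\dim(K\cap\{w=0\})<d$. There are a Nash map $\theta$, arbitrarily close to the identity, and a tower $A$ of height $\ell(d)$, such that for every $\varepsilon>0$ some $\gamma\in A^n$ satisfies
\[
\gamma=F\circ\theta+(w\circ\theta)\,\eta,\qquad \eta\in\N^n,\quad\|\eta\|<\varepsilon .
\]
If $K$ is a nonsingular algebraic set and $F,w$ are polynomials in its metric projection $\nu$, we can also have $\theta=\id$ and $\gamma=F$ on $K$.
\end{thm}

\begin{proof}
Put $k=\ell(d)$.

\emph{Step 1: an algebraic model.} The Artin--Mazur theorem \citep[Theorem 8.4.4]{bcr}, applied to $(F,w)$ on a connected neighbourhood $U$ of $K$, provides the following. There is an irreducible affine real variety $E\subset\mathbb A^L$ of dimension $N$, and a Nash diffeomorphism $\sigma_0$ from $U$ onto an open set of nonsingular real points of $E$. There is a linear map $\bar\pi$ with $\bar\pi\circ\sigma_0=\id$. Finally, $F=\bar F\circ\sigma_0$ and $w=\bar w\circ\sigma_0$ with polynomial $\bar F,\bar w$.

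For the last claim of the theorem we take $E$ to be the Zariski closure of the normal bundle of $K$, with $\sigma_0(y)=(\nu(y),y-\nu(y))$ and $\bar\pi(x,v)=x+v$. Then $\sigma_0|_K$ is polynomial.

Let $S=\R[E]$ and $\Omega=\sigma_0(U_1)$, where $U_1\Subset U$ is an open semialgebraic neighbourhood of $K$. Every linear $\pi:\R^L\to\R^N$ near $\bar\pi$ maps $\Omega$ diffeomorphically onto an open set.

\emph{Step 2: iterated double loci.} We construct ideals $\fa_0,\dots,\fa_k\subset S$ whose complex zero sets $Z_i$ satisfy
\begin{equation}\label{eq:dim}
\dim_{\mathbb C} Z_i\le N-2^i,\qquad \dim_{\R}(Z_i\cap\sigma_0(K))\le d-2^i .
\end{equation}
Sets of negative dimension are empty. Start with $\fa_0=(\bar w)$.

Given $\fa_i$, let $T$ be either $Z_i$ or the complex Zariski closure of $Z_i\cap\sigma_0(K)$. For $x\neq z$, the condition $\pi x=\pi z$ has codimension $N$ among linear maps $\pi$. So for generic $\pi$,
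\begin{equation}\label{eq:double}
\dim_{\mathbb C}\{(x,z)\in T\times Z_i: x\ne z,\ \pi x=\pi z\}\le\dim_{\mathbb C} T-2^i .
\end{equation}
A generic $\pi$ is also finite on $Z_i$. Fix such a real $\pi=\pi_i$ near $\bar\pi$. It makes $S$ an algebra over $R=\R[z_1,\dots,z_N]$.

Let $h\in S$ be the sum of squares of generators of the ideal of the locus where $\pi|_E$ is not \'etale. Then $h$ has no zeros on $\Omega$, and $S'=S[1/h]$ is \'etale over $R$. Consider the finite $S'$-algebra
\[
D=S'\otimes_R(S/\fa_i).
\]
Its points are the pairs $(x,z)\in E\times Z_i$ with $h(x)\ne0$ and $\pi x=\pi z$. The diagonal subscheme is closed, and it is open because $\pi$ is \'etale there. So there is an idempotent $\mathbf e\in D$ such that multiplication induces an isomorphism $\mathbf eD\cong S'/\fa_iS'$. Put
\[
\fc=\operatorname{Ann}_{S'}(\mathbf eD)+\operatorname{Ann}_{S'}((1-\mathbf e)D).
\]
Then $\fc\,\mathbf e\subset S'\cdot1$. The zeros of $\fc$ are the points $x\in Z_i$ with $h(x)\ne0$ that have the same image under $\pi$ as another point of $Z_i$.

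Let $\bar D$ be the $S'$-module $D/(S'\cdot1)$. By the Artin--Rees lemma there is $m\ge2$ with
\begin{equation}\label{eq:ar}
\{t\in\bar D:\fc t=0\}\cap\fc^m\bar D=0 .
\end{equation}
Define $\fa_{i+1}=\fc^m\cap S$. Its zero set is the closure of that of $\fc$, and the two agree on $\Omega$. So \eqref{eq:double} gives \eqref{eq:dim} for $i+1$.

\emph{Step 3: one root for each locus.} For a map $\sigma$ into $\Omega$ and an ideal $\fa$, let $\sigma^*\fa$ denote the ideal of $\OO_p$ generated by the functions $f\circ\sigma$, $f\in\fa$. We prove the following by descending induction on $i$.
\begin{quote}
$(*_i)$ There are a Nash map $\sigma$ into $\Omega$, arbitrarily close to $\sigma_0$, a tower $A$ of height $k-i$ and an ideal $J\subset A$, such that $J\OO_p=\sigma^*\fa_i$ for all $p$ and $\sigma$ is computable modulo $J$.
\end{quote}
As $2^k>d$, the set $Z_k$ misses $\sigma_0(K)$. So $(*_k)$ holds with $\sigma=\sigma_0$ and $J=A$.

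Assume $(*_{i+1})$ and use the notation of Step 2 at level $i$, so that $J\OO_p=(\sigma^*\fc)^m$. Apply Lemma~\ref{lem:approx} to $\sigma$, with a small $\varepsilon$, to get $\gamma\in A^L$. Put
\[
G=\pi\circ\gamma\in A^N,\qquad \sigma'=(\pi|_\Omega)^{-1}\circ G .
\]
Then $\sigma'$ is close to $\sigma$, and $\sigma'\equiv\sigma\equiv\gamma$ mod $J$. For $f\in S'$ we therefore have $f\circ\sigma'\equiv f\circ\sigma$. Both are computable modulo $J$, by evaluating a representative of $f$ at $\gamma$.

Let $c_1,\dots,c_t$ generate $\fc$. Let $C\subset A$ be generated by $J$ and by elements congruent to the $c_l\circ\sigma$. We claim that
\[
C\OO_p=\sigma^*\fc=\sigma'^*\fc\quad\text{for all }p\in K.
\]
The first equality is immediate. If all $c_l\circ\sigma$ vanish at $p$, the second follows from Nakayama's lemma, as $m\ge2$. At the other points use the estimate
\[
|\sigma'-\sigma|\le\mathrm{const}\cdot\varepsilon\max_l|c_l\circ\sigma|\quad\text{on }K,
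\]
which follows from Lemma~\ref{lem:approx} and compactness. For small $\varepsilon$ it shows that the $c_l\circ\sigma'$ have no new common zero on $K$.

Let $B=A\otimes_R(S/\fa_i)$, where $R$ maps to $A$ by $G$. This is a finite $A$-algebra. Since $G=\pi\circ\sigma'$, we have $B_p=D\otimes_{S'}\OO_p$, where $S'$ maps to $\OO_p$ by $\sigma'$. The latter map is flat, because $\sigma'$ is a local analytic isomorphism.

Let $e\in B\otimes_A\N$ be the image of $\mathbf e$. Replacing its coefficients $f\circ\sigma'$ by congruent elements of $A$ gives $b_0\in B$ with
\[
b_0-e_p\in JB_p=C^mB_p\quad\text{for all }p.
\]
Let $\bar B=B/(A\cdot1)$, and let $Q\subset\bar B$ be the submodule killed by $C$. The class of $e_p$ is killed by $C$, so it lies in $Q\otimes\OO_p$ by flatness. By Lemma~\ref{lem:tower}, the class of $b_0$ lies in $Q+C^m\bar B$. Let $b\in B$ represent its summand in $Q$. Then the class of $b-e_p$ lies in
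\[
(Q\otimes\OO_p)\cap(C^m\bar B\otimes\OO_p),
\]
which is zero by \eqref{eq:ar} and flatness over $S'$. Thus $b-e_p\in\OO_p\cdot1$ for all $p$.

Lemma~\ref{lem:root} now gives a tower $A'$ of height $k-i$ and an element $e'\in B'=B\otimes_AA'$ with images $e_p$. After tensoring with $\OO_p$, the map $A'\to e'B'$, $a\mapsto ae'$, becomes the quotient map
\[
\OO_p\to e_pB_p\cong\OO_p/\sigma'^*\fa_i .
\]
So it is surjective, and its kernel $J'$ satisfies $J'\OO_p=\sigma'^*\fa_i$. For each coordinate $x_l$ of $\mathbb A^L$, choose $\gamma'_l\in A'$ mapping to $e'(1\otimes x_l)$. Then $\gamma'\equiv\sigma'$ mod $J'$. This proves $(*_i)$.

\emph{Step 4: conclusion.} Take $\sigma,A,J$ from $(*_0)$ and put $\theta=\bar\pi\circ\sigma$, so that $\sigma=\sigma_0\circ\theta$. Then $J\OO_p=(w\circ\theta)\OO_p$, and $F\circ\theta=\bar F\circ\sigma$ is computable modulo $J$. Each generator of $J$ is $w\circ\theta$ times a Nash function. So Lemma~\ref{lem:approx} gives the required $\gamma$.

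For the last claim, use the last part of Lemma~\ref{lem:approx} every time. Then $\sigma=\sigma_0$ on $K$ at every stage.
\end{proof}

\subsection{Existence for manifolds with a rational chart}

An irreducible algebraic set $X\subset\R^n$ \emph{has a rational chart} if there are rational maps $\chi:\R^n\dashrightarrow\R^m$ and $\chi':\R^m\dashrightarrow X$ such that $\chi'\circ\chi$ is defined and equal to the identity on a non-empty Zariski open subset of $X$. We allow $m>\dim X$, so this is the property called retract rationality. Stereographic projection, the Cayley transform and graph coordinates on a Grassmannian are examples.

Write $\chi'\circ\chi=P/q$ with polynomial $P,q$, where $q$ does not vanish identically on $X$. Then $P/q$ satisfies the equations of $X$, and $P(x)=q(x)x$ on $X$.

\begin{lem}\label{lem:divide}
Let $K$ be a Nash submanifold of dimension $d$. Let $F\in\N^n$ take values in $X$, with $q\circ F$ not identically zero on $K$. Then arbitrarily close to $F$ there are maps $\phi$ into $X$ whose coordinates lie in a tower of height $\ell(d)$.
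\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:core} with $w=q\circ F$, and put $\rho=F\circ\theta$. Since $\gamma=\rho+q(\rho)\eta$, expanding the polynomials gives
\[
q(\gamma)=q(\rho)(1+\eta'),\qquad P(\gamma)=q(\rho)(\rho+\eta'')
\]
with small Nash $\eta',\eta''$. Hence
\[
\phi:=\frac{P(\gamma)}{q(\gamma)}=\frac{\rho+\eta''}{1+\eta'}
\]
is analytic near $K$, is close to $F$, and takes values in $X$. The coordinates of $P(\gamma)$ lie in $q(\gamma)\OO_p$ for all $p$, so $\phi\in A^n$ by Lemma~\ref{lem:tower}.
\end{proof}

\begin{thm}\label{thm:rational}
Let $\M\subset\R^n$ be a compact connected nonsingular algebraic set of dimension $d$ with a rational chart. Then
\[
\kappa(\M)\le\lceil\log_2(d+1)\rceil ,
\]
with equality for $\M=\RP^d$. More precisely, there is a formula with $\ell(d)$ roots that takes values in $\M$ and is the identity on $\M$, and whose domain contains $\M$ and the complement of an algebraic hypersurface. An analytic head with $\ell(d)$ roots also exists on every $\R^N$ in which $\M$ embeds smoothly.
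\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:divide} with $K=X=\M$ and $F=\nu$. By the last part of Theorem~\ref{thm:core} we can take $\gamma=\id$ on $\M$. Then $\phi(x)=x$ for $x\in\M$ with $q(x)\ne0$, and so on all of $\M$. Lemma~\ref{lem:tower}(ii) gives the formula.

If $\M$ embeds smoothly in $\R^N$, approximate the embedding by a polynomial one, $j$. Apply Lemma~\ref{lem:divide} to $K=j(\M)$ and $F=j^{-1}\circ\nu_K$, where $\nu_K$ is the metric projection onto $K$. Then $\phi\circ j$ is $C^1$-close to the identity, so $j\circ(\phi\circ j)^{-1}$ is a section. Equality for $\RP^d$ follows from Corollary~\ref{cor:lower}.
\end{proof}

In particular, a closed-form head needs no more network outputs than any smooth head does.

\section{A closed-form encoder for any manifold}\label{sec:any}

The image of a formula is semialgebraic, so an arbitrary submanifold must first be deformed. With that allowance, and with finite smoothness, the rational chart can be dispensed with. We use two published results.

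\emph{Efroymson's extension theorem} \citep[Theorem 8.9.12]{bcr}. Let $f$ be a Nash function on a Nash manifold $\M$, and let $\lambda$ be Nash on an open semialgebraic neighbourhood $W$ of its zero set. Then there are Nash functions $t$ on $\M$ and $u$ on $W$ with $t=\lambda+fu$ on $W$.

\emph{The Br\"ocker--Scheiderer theorem} \citep[Section 6.5]{bcr}. In a real algebraic set of dimension $d\geq1$, any finite conjunction of strict polynomial inequalities is equivalent to a conjunction of $d$ such inequalities.

\begin{thm}\label{thm:any}
Let $\M\subset\R^n$ be a closed connected smooth submanifold of dimension $d$, and let $1\le r<\infty$. There are $C^r$ embeddings $\iota:\M\to\R^n$, arbitrarily $C^r$-close to the inclusion, such that $\iota(\M)$ has a $C^r$ head on $\R^n$ with at most $9d^2$ roots.
\end{thm}

\begin{proof}
By Nash's theorem $\M$ is diffeomorphic to a Nash manifold. After polynomial approximation of the embedding, we may assume that $\M$ itself is Nash.

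We shall glue pieces as follows. If $f$ is smooth near the closure of a set $\Sigma$, and its derivatives of order at most $r$ vanish on $\partial\Sigma$, then $1_\Sigma f$ is $C^r$, with derivatives $1_\Sigma\,\partial^\alpha f$.

\emph{Step 1: pieces.} Let $\DD\subset\R^d$ be the closed unit ball. As $\M$ is connected, there is a smooth map $\omega_0$ from a neighbourhood of $\DD$ to $\M$ that embeds finitely many small closed balls inside $\DD$, the images of whose interiors cover $\M$. Polynomial approximation followed by $\nu$ makes $\omega_0$ Nash. For small $\delta>0$, every Nash map into $\M$ close to $\omega_0$ has a Nash right inverse, with values in the interior of $\DD$, over each set $\M\cap B(x,5\delta)$, $x\in\M$.

Choose a maximal $\delta/2$-separated set of centres $x_i\in\M$, and put $p_i(x)=|x-x_i|^2-\delta^2$. For small $\delta$, comparing volumes shows that fewer than $64^d$ centres lie within $10\delta$ of a given one. So we can colour the centres with colours $1,\dots,m$, where $m\le64^d$, so that centres of equal colour are more than $10\delta$ apart.

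Let $W_c(t)$ be the set of points of $\M$ at distance less than $t\delta$ from a centre of colour $c$. Let $c(x)$ be the least $c$ with $x\in W_c(1)$. Let $Q$ be the product of all $p_i$. Let $Q_c$ be the product of those whose centre is at distance at most $2\delta$ from a centre of colour $c$. Then:
\begin{itemize}
\item the zeros of $Q_c$ in $\M$ lie in $W_c(5)$;
\item the remaining $p_i$ are positive on the closure of $W_c(1)$;
\item consequently $Q_c$ vanishes on the boundary of the piece $\{x:c(x)=c\}$.
\end{itemize}

\emph{Step 2: the deformed manifold.} Apply Theorem~\ref{thm:core} with $K=\DD$, $F=\omega_0$ and $w=(Q\circ\omega_0)^{r+1}$. With $\omega=\omega_0\circ\theta$, we get a formula with $\ell(d)$ roots, defined on $\DD$, for
\[
g=\omega+Q(\omega)^{r+1}\eta .
\]
Let $\lambda_c:W_c(5)\to\operatorname{int}\DD$ be a Nash right inverse of $\omega$, and define
\[
\iota(x)=g(\lambda_{c(x)}(x))=x+Q(x)^{r+1}\eta(\lambda_{c(x)}(x)).
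\]
By gluing, $\iota$ is $C^r$. As $\eta$ can be made small after $\omega$ is fixed, $\iota$ is as close to the inclusion as we wish.

\emph{Step 3: the head.} Efroymson's theorem gives Nash maps $t_c:\M\to\R^d$ with
\[
t_c=\lambda_c+Q_c^{r+1}u_c\quad\text{on }W_c(5).
\]
Subtracting from $t_c$ the product of $Q_c^{r+1}$ with a polynomial approximation of $u_c$, we make $u_c$ as $C^r$-small as we wish on the closure of $W_c(2)$.

Where $Q(x)\ne0$, the condition $c(x)>c$ says that $p_i(x)>0$ for all centres of colour at most $c$. Apply the Br\"ocker--Scheiderer theorem in the Zariski closure of $\M$ to rewrite this as $f_{c,1}(x)>0,\dots,f_{c,d}(x)>0$. If some $f_{c,l}$ vanishes identically on $\M$, replace it by $-1$.

Apply Theorem~\ref{thm:core} again, with
\[
K=\M,\qquad F=(\id,t_1,\dots,t_m)\circ\nu,\qquad w=\Big(Q^{r+1}\prod_{c,l}f_{c,l}\Big)\circ\nu .
\]
Write $\rho=\nu\circ\theta$ for the new $\theta$. Let $(\gamma,a_1,\dots,a_m)$ be the resulting approximation to $F\circ\theta$, which uses $\ell(d)$ roots. For $y$ near $\M$ define
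\[
\phi(y)=g(a_c(y)),\qquad \rho'(y)=\omega(a_c(y)),\qquad\text{where }c=c(\rho(y)).
\]

On $\rho^{-1}(W_c(2))$, near $\M$, the difference $a_c-\lambda_c\circ\rho$ is $Q_c(\rho)^{r+1}$ times a small smooth map. So the same is true of $\omega\circ a_c-\rho$. By gluing, $\rho'$ is a $C^r$ map into $\M$ that is close to $\nu$.

Let $c=c(\rho(y))$. For each factor $p_i$ of $Q_c$, the value $p_i(\rho'(y))$ is $p_i(\rho(y))$ times a number close to $1$. The other $p_i$ are positive at both points. Hence $c(\rho'(y))=c$. Also $a_c(y)$ lies in the open set $\lambda_c(W_c(5))$, so $a_c(y)=\lambda_c(\rho'(y))$. Therefore
\[
\phi=\iota\circ\rho' .
\]
This map is $C^r$ and restricts to a diffeomorphism $\M\to\iota(\M)$, whose inverse is a section.

\emph{Step 4: the count.} By the choice of $w$, the functions $f_{c,l}(\gamma)$ and $f_{c,l}(\rho)$ have the same sign. So, on a dense open set, a binary search finds $c(\rho(y))$ in at most $6d$ rounds of $d$ sign tests. The polynomials to be tested, and finally $a_c$, are selected by multiplying with earlier outcomes, which costs no root.

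One more test makes the map global. Take a polynomial $h$ that is positive on $\M$, with $\{h\ge0\}$ inside our neighbourhood. Where $h(y)<0$, replace $y$ by a fixed point in the domain of the formula. The total is at most $2\ell(d)+6d^2+1\le9d^2$.
\end{proof}

\section{Application to $SO(3)$ and related manifolds}

\paragraph{Rotations in any dimension.} Lift $g\in SO(n)$ to $\pm\tilde g\in \mathrm{Spin}(n)$, a unit vector in the Clifford algebra. The entries of the rank-one matrix $\tilde g\tilde g^{T}$ are matrix coefficients of a representation of $SO(n)$, so they are polynomials in $g$. The corresponding line bundle pulls back to the tautological bundle under the map $\RP^{n-1}\to SO(n)$ induced by $v\mapsto ve_1$. Hence $w_1^{n-1}\ne0$, and Theorems~\ref{thm:lower} and~\ref{thm:rational} give
\[
\lceil\log_2n\rceil\;\le\;\kappa(SO(n))\;\le\;\Big\lceil\log_2\Big(\binom n2+1\Big)\Big\rceil\;\le\;2\log_2n\qquad(n\geq2).
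\]
The Gram--Schmidt head \citep{zhou} uses $n-1$ roots.

\paragraph{Rotations in three dimensions.} Here the bounds agree, so $\kappa(SO(3))=2$. The `Basis' head analysed by \citet{dehaan} attains this value once its redundant first normalisation of the second vector is dropped. No head made of arithmetic and one normalisation works, whatever the number of network outputs.

\paragraph{Subspaces.} Realise the Grassmannian $\mathrm{Gr}(m,n)$, $1\le m\le n/2$, by orthogonal projectors $x$. The matrix $\Lambda^mx$ has rank one, and its image restricts to the tautological bundle on a copy of $\RP^{n-m}$. Hence
\[
\ell(n-m)\le\kappa(\mathrm{Gr}(m,n))\le\ell(m(n-m)).
\]

\paragraph{Poses of symmetric objects.} Let $\Gamma\subset SO(3)$ be finite, and let $\M$ be the image of an embedding of $\Gamma\backslash SO(3)$ by invariant polynomials. Then $\M$ has an analytic head with at most five roots, whatever $\Gamma$ is.

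To see this, identify a rotation with its first two columns, so that the embedding is a $\Gamma$-invariant polynomial map $I$ on $\R^3\times\R^3$. Let $\Phi$ list generators of all such invariants, and let $X$ be the Zariski closure of its image. The quotient of the projective plane by a finite group is rational over every field of characteristic zero \citep{trepalin}. By Hilbert's Theorem 90, the function field of $X$ is purely transcendental over that of $\mathbb P^2_{\R}/\Gamma$. So $X$ has a rational chart.

For an upper triangular $2\times2$ matrix $T$ with positive diagonal, send the class of a frame $(u,v)$ to $\Phi((u,v)T)$. The pairs $(u,v)T$ fill an open set, so for some $T$ this map, composed with $\nu$, satisfies the hypothesis of Lemma~\ref{lem:divide}. Approximate it with two roots. Since $\Gamma$ acts freely on independent pairs, $\Phi$ is a local diffeomorphism to $X$ there, and the approximate values are again of the form $\Phi(u',v')$.

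The Gram--Schmidt frame of $(u',v')$ is $(au',bu'+cv')$, where $a,b,c$ are obtained from the inner products with two more roots. The value of $I$ on this frame is a polynomial in $a,b,c$ and $\Phi(u',v')$. We obtain a map into $\M$ that is $C^1$-close to the identity on $\M$. A fifth root makes it global, as in Step 4 of Theorem~\ref{thm:any}.

\section{Conclusions and future work}

Every closed connected manifold has a copy with a differentiable closed-form head. For manifolds with a rational chart the head can be an analytic retraction onto the given copy, and the worst-case number of square roots in dimension $d$ is exactly $\lceil\log_2(d+1)\rceil$.

Several questions remain open. Our formulas come from polynomial approximation, and we have no bound on their length or numerical conditioning. It would be useful to know whether $SO(n)$ has a head with $O(\log n)$ roots and polynomially many arithmetic operations. The value of $\kappa(SO(n))$ is determined here only up to a factor of two. For arbitrary manifolds the worst-case count for $C^r$ heads lies between $\ell(d)$ and $9d^2$, and we do not know whether an analytic closed-form head always exists.

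\begin{thebibliography}{99}

\bibitem[Banecki(2024)]{banecki}
Banecki, J. (2024). Retract rational varieties are uniformly retract rational. arXiv:2411.17892.

\bibitem[Berstein and Edmonds(1978)]{berstein}
Berstein, I. and Edmonds, A.~L. (1978). The degree and branch set of a branched covering. \emph{Invent. Math.}, 45:213--220.

\bibitem[Bilski and Kucharz(2020)]{bilskikucharz}
Bilski, M. and Kucharz, W. (2020). Approximation by piecewise-regular maps. \emph{Adv. Math.}, 375:107350.

\bibitem[Bilski and Zaj\k{a}c(2026)]{bilskizajac}
Bilski, M. and Zaj\k{a}c, K. (2026). Quasi-regular approximation of continuous maps into real projective spaces. arXiv:2612.06540.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bochnak and Kucharz(2022)]{bk}
Bochnak, J. and Kucharz, W. (2022). On approximation of maps into real algebraic homogeneous spaces. \emph{J. Math. Pures Appl.}, 161:111--134.

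\bibitem[Br\'egier(2021)]{bregier}
Br\'egier, R. (2021). Deep regression on manifolds: a 3D rotation case study. arXiv:2103.16317.

\bibitem[de~Haan and Falorsi(2018)]{dehaan}
de~Haan, P. and Falorsi, L. (2018). Topological constraints on homeomorphic auto-encoding. arXiv preprint.

\bibitem[Hironaka(1964)]{hironaka}
Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.}, 79:109--326.

\bibitem[Kucharz(2018)]{kucharz}
Kucharz, W. (2018). Piecewise-regular maps. \emph{Math. Ann.}, 372:1545--1574.

\bibitem[Mostowski(1976)]{mostowski}
Mostowski, T. (1976). Some properties of the ring of Nash functions. \emph{Ann. Scuola Norm. Sup. Pisa}, 3:245--266.

\bibitem[Trepalin(2014)]{trepalin}
Trepalin, A.~S. (2014). Rationality of the quotient of $\mathbb P^2$ by finite group of automorphisms over arbitrary field of characteristic zero. \emph{Cent. Eur. J. Math.}, 12:229--239.

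\bibitem[Zhou et~al.(2019)]{zhou}
Zhou, Y., Barnes, C., Lu, J., Yang, J., and Li, H. (2019). On the continuity of rotation representations in neural networks. In \emph{CVPR}.

\end{thebibliography}

\end{document}
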